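# Finding all minimum cost flows by walking and closing arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Könen, Schmidt and Spisla on the *all optimal integer flow (AOF)* problem. Consider a feasible network with $n$ nodes, $m$ arcs, finite integer capacities and integer balances. The theorem states that its $F$ optimal integer flows can be listed in $\mathcal O(F(m+n)+mn+M)$ time, where $M$ is the time to find one of them. Given an optimal flow and the reduced costs of an optimal node potential, the time is $\mathcal O(F(m+n))$. Our proof uses one procedure, which walks through the residual graph without U-turns. Whenever the walk gets stuck or runs into itself, its last arc is removed, in the second case after one recursive call. No classification of arcs, lowest common ancestors, graph decomposition or flow decomposition is needed. We also describe a variant with the same running time that uses $\mathcal O(m+n)$ space.

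## 1. Introduction

The minimum cost flow problem asks for a cheapest way to meet given supplies and demands in a capacitated network with $n$ nodes and $m$ arcs. It includes the transportation and assignment problems, and we refer to [1] for algorithms and applications. A user often has criteria that the costs do not express, and then wants to see all optimal integer flows. Their number $F$ may be exponential, so the running time is measured in terms of $n$, $m$ and $F$.

For perfect matchings in bipartite graphs, Itai, Rodeh and Tanimoto [9] achieve linear time per solution, and Fukuda and Matsui [4] enumerate those of minimum cost. For general flows, Hamacher [7] finds the $K$ best solutions by binary partition. Stopped at the first non-optimal flow, his method takes $\mathcal O(Fm(n\log n+m)+M)$ time, where $M$ is the time to find one optimal integer flow. Könen, Schmidt and Spisla [10, Theorem 4.3 and Section 4.1] improve this to $\mathcal O(F(m+n)+mn+M)$.

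The difficulty is that a residual graph may contain an arc together with its reverse. Such a pair is a directed cycle, but it yields no new flow. One needs a *proper* cycle, that is, a cycle of any other form. The proof in [10] builds a depth-first search forest and shows by a case analysis that three types of proper cycles suffice. It detects them with a lowpoint function and the constant-time lowest common ancestor queries of Harel and Tarjan [8]. Flow decomposition shows that the flow is unique if there is no proper cycle, and a separate binary partition lists the flows.

Proper cycles can also be viewed as cycles of a mixed graph, for which other tools exist. Gusfield [6] combines strong components with an undirected connectivity test to find the entries of a table that are determined by its margins. Eppstein [3, Appendix C.3] characterizes mixed graphs with a cycle through closed walks without U-turns, and expands the nodes to obtain a directed graph. These tools offer alternatives to the search in [10], but they require a decomposition or an auxiliary graph, and they leave the rest of that proof in place.

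This paper proves the theorem of [10] with one procedure that both searches and partitions. Its only operation is to *close* a residual arc, which means lowering its capacity to its current flow value. At a dead end of the walk, a single balance constraint shows that closing the last arc loses no flow. If the last arc completes a cycle, that cycle supplies one of the flows about to be lost, and a recursive call lists all of them. Once every arc is closed, only the current flow is left.

Several ingredients are classical. The reduction in Lemma 3.1 is complementary slackness, as in [4, 10]. Advancing along a path and deleting arcs at dead ends is familiar from Dinic's blocking flow algorithm [2]. Splitting off one subproblem after another goes back to Murty [12] and Lawler [11], and the branching inequality is the one used in [7, 10]. Our contribution is the observation that deleting an arc and branching on it can be the same step, so that one induction proves both correct.

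Section 2 fixes the notation. Section 3 gives two situations in which arcs can be closed safely. Section 4 presents the algorithm and proves the theorem.

## 2. Minimum cost flows

Let $D=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs. Loops, parallel arcs and anti-parallel arcs are allowed. Each arc $a$ has finite integer bounds $l_a\le u_a$ and a real cost $c_a$, and each node $v$ has an integer balance $b_v$. A *flow* is a vector $f\in\mathbb Z^A$ with $l\le f\le u$ whose outflow minus inflow at each node $v$ is $b_v$. It is *optimal* if it minimizes $c(f)=\sum_{a\in A}c_af_a$. We assume that a flow exists and, as usual, that arithmetic operations take unit time.

**Definition 2.1.** The *AOF problem* is to print every optimal flow exactly once.

We use the standard antisymmetric notation (see, e.g., [5]). For each $a=(i,j)\in A$, introduce a new arc $a^{-1}=(j,i)$, put $(a^{-1})^{-1}=a$, and set
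$$f_{a^{-1}}=-f_a,\qquad c_{a^{-1}}=-c_a,\qquad u_{a^{-1}}=-l_a .$$
Let $E$ be the set of all $2m$ arcs, and let $\delta^+(v)$ be the set of those with tail $v$. Lower bounds have now become upper bounds, and the set of flows is
$$\mathcal P(u)=\Big\{g\in\mathbb Z^E \;:\; g_{e^{-1}}=-g_e \text{ and } g_e\le u_e \text{ for all } e\in E,\quad \sum_{h\in\delta^+(v)}g_h=b_v \text{ for all } v\in V\Big\}.$$
This set is finite. Only $u$ will vary in what follows.

**Definition 2.2.** Let $f\in\mathcal P(u)$. An arc $e\in E$ is *residual* if $f_e<u_e$, and the residual arcs form the *residual graph* $D_f$. To *close* $e$ is to set $u_e\leftarrow f_e$.

Closing $e$ removes from $\mathcal P(u)$ exactly the flows $g$ with $g_e>f_e$. It removes $e$ from $D_f$ and affects no other arc, not even $e^{-1}$.

Paths and cycles are directed and do not repeat nodes. A cycle is *proper* unless it consists of an arc and its reverse. For a proper cycle $C$, let $\chi(C)$ be $1$ on the arcs of $C$, $-1$ on their reverses, and $0$ elsewhere.

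**Property 2.3.** *If $f\in\mathcal P(u)$ and $C$ is a proper cycle in $D_f$, then $f+\chi(C)\in\mathcal P(u)$.*

**Proof.** The vector $\chi(C)$ is antisymmetric and sums to zero over each $\delta^+(v)$. Values increase only on $C$, where $f_e+1\le u_e$ by integrality. ∎

A *node potential* $y\in\mathbb R^V$ defines the *reduced cost* $\overline c_e=c_e+y_i-y_j$ of each arc $e=(i,j)\in E$. The potential is *optimal* for $f$ if $\overline c_e\ge0$ on all arcs of $D_f$. The next fact is standard [1].

**Property 2.4.** *Given an optimal flow $f$, an optimal potential and its reduced costs can be computed in $\mathcal O(mn+n)$ time.*

**Proof.** Improper cycles have cost zero, and a proper cycle of negative cost in $D_f$ would give a cheaper flow by Property 2.3. So $D_f$ has no negative cycle. The Bellman–Ford algorithm therefore finds, within the stated time, the least cost $y_v$ of a possibly trivial path in $D_f$ ending at $v$, for all $v$. These values satisfy $y_j\le y_i+c_e$ for every residual arc $e=(i,j)$. ∎

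## 3. Closing arcs without losing a minimum cost flow

The first lemma disposes of the costs.

**Lemma 3.1.** *Let $f$ be an optimal flow and let $\overline c$ be the reduced costs of an optimal potential $y$. After all arcs with $\overline c_e>0$ are closed, the remaining flows are exactly the optimal flows of the original network.*

**Proof.** Every flow $g$ satisfies $\sum_{a\in A}\overline c_ag_a=c(g)+\sum_{v}y_vb_v$. The product $\overline c_e(g_e-f_e)$ is the same for $e$ and $e^{-1}$, so
$$c(g)-c(f)=\sum_{a\in A}\overline c_a(g_a-f_a)=\sum_{e\in E:\ g_e>f_e}\overline c_e(g_e-f_e).$$
All arcs in the last sum are residual, so no term is negative. Hence $g$ is optimal if and only if $g_e\le f_e$ whenever $\overline c_e>0$. ∎

The second lemma says that an arc leading into a dead end can be closed without losing any flow.

**Lemma 3.2.** *Let $f\in\mathcal P(u)$ and let $e$ be an arc with head $v$. If no arc of $H=\delta^+(v)\setminus\{e^{-1}\}$ is residual, then $g_e\le f_e$ for all $g\in\mathcal P(u)$.*

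**Proof.** For $h\in H$ we have $g_h\le u_h=f_h$. The balance constraint at $v$ gives
$$g_e=\sum_{h\in H}g_h-b_v\ \le\ \sum_{h\in H}f_h-b_v=f_e. \qquad ∎$$

## 4. The all optimal integer flow algorithm

By Lemma 3.1, it suffices to list $\mathcal P(u)$ when one member $f$ is known. Algorithm 1 does this with a walk $W$, stored as a sequence of arcs. A residual arc $h$ *continues* $W$ if $W$ is empty, or if $h$ starts at the head of the last arc of $W$ and is not the reverse of that arc. All variables, including $u$, are local to a call.

> **Algorithm 1: ListFlows$(f,u)$**
>
> **Data:** capacities $u$ and a flow $f\in\mathcal P(u)$
>
> **Result:** all flows in $\mathcal P(u)$
>
> 1. print $f$; $\;W\leftarrow$ the empty walk
> 2. **while** there is a residual arc **do**
> 3. &emsp; **while** $W$ contains no cycle and some arc $h$ continues $W$ **do** append $h$ to $W$
> 4. &emsp; $e\leftarrow$ the last arc of $W$
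> 5. &emsp; **if** $W$ contains a cycle $C$ **then**
> 6. &emsp;&emsp; $u'\leftarrow u$; $\;u'_{e^{-1}}\leftarrow -f_e-1$ &emsp; *(this adds the constraint $g_e\ge f_e+1$)*
> 7. &emsp;&emsp; ListFlows$(f+\chi(C),\,u')$
> 8. &emsp; close $e$ and remove it from $W$

For example, let $D_f$ consist of the arcs $(1,2)$ and $(2,3)$, their reverses, and the arc $(1,3)$. The walk $1,2,3$ gets stuck, so $(2,3)$ and then $(1,2)$ are closed. Their reverses remain residual, and the next walk finds the proper cycle through the nodes $1,3,2$.

**Lemma 4.1.** *ListFlows$(f,u)$ terminates and prints every flow of $\mathcal P(u)$ exactly once.*

**Proof.** We use induction on $|\mathcal P(u)|$. Call one execution of lines 3–8 a *round*.

At the start of each round, $W$ is a possibly empty path of residual arcs. Indeed, line 3 produces a non-empty walk and stops at the latest when a node is repeated. Line 8 then removes the last arc and closes no other, which leaves such a path again. Each round closes a residual arc, so there are at most $2m$ rounds.

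In a given round, line 8 removes from the current set $\mathcal P(u)$ the flows in
$$\mathcal Q=\{g\in\mathcal P(u): g_e\ge f_e+1\}.$$
We show that the round prints exactly these flows, once each.

- *Case 1: $W$ contains no cycle.* Then no arc continues $W$, so $\mathcal Q=\emptyset$ by Lemma 3.2. Nothing is printed.

- *Case 2: $W$ contains a cycle $C$.* Then $C$ is a final segment of $W$ and so contains $e$. It is proper, because line 3 never follows an arc by its reverse. Property 2.3 gives $f+\chi(C)\in\mathcal Q$. We have $\mathcal Q=\mathcal P(u')$, since $u'_{e^{-1}}<f_{e^{-1}}\le u_{e^{-1}}$. As $f\notin\mathcal Q$, the induction hypothesis applies, and line 7 prints each flow of $\mathcal Q$ once.

After the last round, $u=f$. A remaining flow $g$ satisfies $g\le f$ on every arc and on its reverse, so $g=f$. This flow was printed in line 1. ∎

**Lemma 4.2.** *ListFlows$(f,u)$ runs in $\mathcal O(|\mathcal P(u)|\,(m+n))$ time.*

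**Proof.** Each call prints one flow in line 1, so there are $|\mathcal P(u)|$ calls by Lemma 4.1. We charge to each call the $\mathcal O(m+n)$ time needed to prepare its arguments, and show that its own work is also $\mathcal O(m+n)$.

At the start of the call, put the residual arcs in one doubly linked list, and also in one such list per tail node. An arc can then be closed in constant time. An arc continuing $W$, if there is one, is found among the first two entries of the appropriate list, since at most one entry is forbidden. Keep the tails of the arcs of $W$ marked, so that $W$ contains a cycle exactly when its last arc has a marked head. Thus each test, append and removal takes constant time. An arc is closed when it leaves $W$, so each of the $2m$ arcs is appended and removed at most once. ∎

Together, the lemmas give the theorem of Könen, Schmidt and Spisla.

**Theorem 4.3.** *Consider a feasible network with finite integer bounds and integer balances, and let $F$ be the number of its optimal integer flows. Given an optimal integer flow $f$ and the reduced costs $\overline c$ of an optimal node potential, the AOF problem can be solved in $\mathcal O(F(m+n))$ time. Given only the network, it can be solved in $\mathcal O(F(m+n)+mn+M)$ time, where $M$ is the time to find one optimal integer flow.*

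**Proof.** Close all arcs with $\overline c_e>0$ and call ListFlows$(f,u)$. Lemmas 3.1, 4.1 and 4.2 give the first claim. For the second, first compute $f$ in time $M$ and $\overline c$ by Property 2.4. ∎

### 4.1. Remarks

The proof is complete at this point. The two remarks below concern further statements in [10].

**A second flow.** Algorithm 1 meets its first cycle, or terminates, within $\mathcal O(m+n)$ time. So, given $f$ and $\overline c$, it finds another optimal flow or shows that there is none within this time. It can therefore replace the subroutine of [10, Lemma 4.2] in the $K$ best flow algorithm of that paper.

**Memory.** Algorithm 1 stores $\mathcal O(m+n)$ words per level of recursion. The authors of [10] note that their algorithm can be implemented in $\mathcal O(F+m)$ space. The following variant lists $\mathcal P(u)$ in the time of Lemma 4.2 with only $\mathcal O(m+n)$ space.

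To *raise* a residual arc $e=(i,j)$, compute the set $S$ of nodes reachable from $j$ in $D_f$ without using $e^{-1}$. If $i\in S$, we obtain a proper cycle $C$ through $e$ and replace $f$ by $f+\chi(C)$. If $i\notin S$, no residual arc other than $e^{-1}$ leaves $S$. Summing the balance constraints over $S$, the calculation of Lemma 3.2 then shows that $f_e$ is maximal over $\mathcal P(u)$, and the attempt fails. It also fails if $e$ is not residual, in which case $f_e$ is again maximal. Each attempt takes $\mathcal O(m+n)$ time.

Now keep $f$ and $u$ as global variables, and let each call do the following.

1. Run Algorithm 1 on a temporary copy, without printing, up to its first cycle, and discard the copy. If there is no cycle, print $f$ and return. Otherwise choose an arc $e$ of the cycle.
2. Raise $e^{-1}$ until this fails.
3. Close $e$ and $e^{-1}$, recurse, and restore these two capacities. Try to raise $e$, and repeat this step if the attempt succeeds.

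Step 2 minimizes $f_e$. Step 3 then recurses once for each of the $k$ values of $g_e$ on $\mathcal P(u)$, so by induction each flow is printed once. The cycle from step 1 shows that $k\ge2$, and the call's own work is $\mathcal O(k(m+n))$. The recursion tree has $|\mathcal P(u)|$ leaves and no node with exactly one child, which gives the time bound. Each level fixes the value on a new arc of $A$ and stores $\mathcal O(1)$ words, which gives the space bound.

## 5. Conclusion

With finite integer bounds and integer balances, all optimal integer flows can be listed in linear time per flow once an optimal flow and an optimal potential are known. The proof needs only complementary slackness, the balance constraint at a single node, and an induction in which closing an arc serves both the search and the partition.

Linear time per flow is necessary if flows are printed in full. A natural next question is how much time can be saved by printing only the changes between consecutive flows.

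## References

[1] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

[2] E. A. Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Mathematics Doklady* 11 (1970), 1277–1280.

[3] D. Eppstein. Decremental greedy polygons and polyhedra without sharp angles. arXiv:2507.04538, 2025.

[4] K. Fukuda and T. Matsui. Finding all minimum-cost perfect matchings in bipartite graphs. *Networks* 22 (1992), 461–468.

[5] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research* 15 (1990), 430–466.

[6] D. Gusfield. A graph theoretic approach to statistical data security. *SIAM Journal on Computing* 17 (1988), 552–571.

[7] H. W. Hamacher. A note on $K$ best network flows. *Annals of Operations Research* 57 (1995), 65–72.

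[8] D. Harel and R. E. Tarjan. Fast algorithms for finding nearest common ancestors. *SIAM Journal on Computing* 13 (1984), 338–355.

[9] A. Itai, M. Rodeh and S. L. Tanimoto. Some matching problems for bipartite graphs. *Journal of the ACM* 25 (1978), 517–525.

[10] D. Könen, D. Schmidt and C. Spisla. Finding all minimum cost flows and a faster algorithm for the $K$ best flow problem. arXiv:2105.10225, 2021.

[11] E. L. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science* 18 (1972), 401–405.

[12] K. G. Murty. An algorithm for ranking all the assignments in order of increasing cost. *Operations Research* 16 (1968), 682–687.
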